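# Optimal Aggregation Error of Over-the-Air FL with Compression, Device Memory and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for over-the-air federated learning (AirFL) depend on the error with which the server recovers the sum of the local updates. This error is usually evaluated for one design, such as Top-$k$ sparsification followed by clipping, linear projection and sparse recovery. This paper determines how small it can be over all designs, including those that exploit device memory and a noiseless downlink. Let $R$ devices hold independent Gaussian vectors of dimension $d$ and share $\rho d$ uses of a Gaussian multiple access channel, with per-device signal-to-noise ratio $P$ and perfect feedback. For every $\rho$, we find the least normalized mean squared error up to a factor that is subpolynomial in $R(1+P)$ and independent of $d$. The optimum is attained, to this accuracy, by clipped codes that use no feedback. In particular, for $P\ge1$ the error is of order $1/(RP)$ at $\rho=1$, but only of order $P^{-\rho}$ for $1/2\le\rho<1$. Compression therefore removes the gain from superposing many devices, and neither error accumulation nor interaction restores it. The converse rests on a dimension-free structure result for sums of weakly dependent random vectors.

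## I. Introduction

In federated learning (FL), devices train a common model by repeatedly sending local updates to a server [1]. The server needs only their sum. Over-the-air FL (*AirFL*) lets the wireless channel form this sum, so that all devices can transmit at once [2]. When the model has more entries than there are channel uses, the updates are typically sparsified and projected, and the discarded part is stored for later rounds [3].

Wen, Xing and Simeone [4] analyzed such a protocol with power control by norm clipping. The channel noise and the bandwidth enter their bound through the variance $v^{(t)}$ of the recovery error. They estimate this variance for a particular decoder in order to predict how much bandwidth training requires. This raises a basic question: how small can the recovery error be, for given bandwidth and power, if the design is unrestricted?

Without feedback, this is the Gaussian computation problem of Nazer and Gastpar [5]. For an integer number $\rho$ of channel uses per entry, their upper and lower bounds differ by a factor $R^{\rho-1}$, where $R$ is the number of devices [6, Theorem 3]. Approximations for fixed networks [7] and degrees-of-freedom results [8] do not identify the dependence on $R$. Lower bounds for over-the-air estimation [9] and optimization [10] assume that each transmission encodes only the current sample or gradient.

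AirFL falls outside these models, because devices keep a state and hear the server. Feedback correlates the transmitters, and it is known to increase the capacity of the Gaussian multiple access channel (MAC) [11], [12]. A converse for AirFL must therefore allow dependent inputs. It must also be uniform in the dimension, which is usually far larger than $R$.

This paper makes two contributions.

- We prove a dimension-free lower bound on the aggregation error of arbitrary interactive codes, at every bandwidth ratio, power and number of devices. It applies to entire training runs.
- We match the bound, up to a subpolynomial factor, with clipped codes that use no feedback. This gives the exact exponents of $R$ and of the power.

Sec. II sets up the model, Sec. III describes the codes, and Sec. IV states the results. Sec. V discusses examples and Sec. VI concludes. Full proofs are in the appendices.

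## II. System Model

### A. Learning Protocol

There are $R\ge2$ devices. Device $i$ holds an update $S_i\in\mathbb R^d$, and the server needs $S=\sum_iS_i$. We take the $S_i$ to be independent $\mathcal N(0,I_d)$ vectors. They may represent gradient noise, or the local minimizers of heterogeneous quadratic losses. Both cases are treated in Sec. IV-B.

### B. Communication Model

The devices share $M=\rho d$ uses of the MAC

$$Y_m=\sum_{i=1}^RX_{i,m}+Z_m,\qquad m=1,\dots,M,\tag{1}$$

where the $Z_m$ are independent $\mathcal N(0,1)$ variables. The downlink is ideal, so $X_{i,m}$ may be any measurable function of $S_i$, of $Y_1,\dots,Y_{m-1}$, and of shared or private randomness. Different devices may use different encoders. For all values of these arguments, we impose the instantaneous power constraint

$$\|X_i\|^2=\sum_{m=1}^MX_{i,m}^2\le MP.\tag{2}$$

Thus $P>0$ is the signal-to-noise ratio (SNR) per device and channel use. The server outputs an estimate $\hat S$, with normalized error

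$$D=\frac{\mathbb E\|\hat S-S\|^2}{Rd}.\tag{3}$$

Let $D^*$ be the infimum of $D$ over all codes. Sparsification, error accumulation, clipping, projection and sparse recovery are all special cases.

## III. Hybrid AirFL with Clipping

The following codes combine familiar ingredients: hybrid digital–analog transmission [13], lattice computation [5], and modulo modulation [14]. In each code, a device finally clips its signal to satisfy (2).

Let $q_i$ be $S_i$ rounded entrywise to the nearest multiple of a step $\Delta$, and let $e_i=S_i-q_i$. Write $q=\sum_iq_i$ and $e=\sum_ie_i$. The step $\Delta$ and the matrices $H$ below are chosen in Appendix A.

### A. Bandwidth Compression

Suppose $M<d$. A prime denotes the first $\max\{M,d-M\}$ entries of a vector, and a double prime denotes the remaining entries, of which there are at most $M$. Device $i$ sends

$$X_i=\sqrt P\,Hq_i'+\frac{(S_i'',0)}{\Delta\sqrt R}.\tag{4}$$

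The server decodes the lattice point $q'$, treating the second term as noise. It then subtracts the first term and reads off $S''$.

### B. Matched and Expanded Bandwidth

If $M\ge d$, the *uncoded* scheme sends $\sqrt P\,S_i$.

If $d<M\le2d$, the hybrid scheme sends $\sqrt P\,e_i/\Delta$ in $d$ channel uses and $\sqrt P\,Hq_i$ in the others.

If $M>2d$, it sends $\sqrt P\,e_i/\Delta$, then $\sqrt P\,q_i$, and then $\sqrt P$ times the fractional part of $Hq_i/\Delta$.

In both hybrid schemes, the server decodes $q$ and adds its noisy estimate of $e$.

## IV. Main Results

### A. Optimal Aggregation Error

Define

$$\gamma(\rho)=\begin{cases}2\rho-1,&0<\rho\le1/2,\\0,&1/2\le\rho\le1,\\\rho-1,&1\le\rho\le2,\\1,&\rho\ge2,\end{cases}\tag{5}$$

and

$$D_0=\begin{cases}\min\{1,\ R^{-\gamma(\rho)}P^{-\rho}\},&\rho<1,\\\min\{1,\ (RP)^{-1},\ R^{-\gamma(\rho)}P^{-\rho}\},&\rho\ge1.\end{cases}\tag{6}$$

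**Theorem 4.1 (Optimal Error).** *Let $\ell=2+\ln R+\ln(1+P)$. For every ratio $\rho=M/d$ there is a constant $C$, depending only on $\rho$, such that for all $d$, $R$ and $P$,*

$$e^{-C\ell^{13/14}}D_0\ \le\ D^*\ \le\ \ell^{C}D_0.\tag{7}$$

*The upper bound is attained without feedback or shared randomness.*

*Proof:* See Appendix A for the upper bound and Appendix B for the lower bound. ∎

The lower bound is the main result. Its proof first fixes the channel output, which freezes the encoders and leaves a large set of devices only weakly dependent. A variational problem then identifies an ellipsoid within which the sum of their updates and signals is smooth. At the scale of this ellipsoid, the summands are shown to be essentially discrete. As a result, a single device carries almost no information over a range of noise variances whose endpoints differ by a factor of about $R$. This unused range accounts for the lost gain.

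The dichotomy between smooth and discrete scales is inspired by Hochman's inverse theorem for entropy [15], which concerns independent summands in fixed dimension. Penalized minimization followed by conditioning is borrowed in spirit from [16], and the penalized change of measure from [17].

### B. Consequences for Training

Theorem 4.1 allows feedback and is uniform in $d$, so it can be applied to a whole run at once.

**Corollary 4.1 (Recovery Error of a Run).** *Fix any differentiable losses $f_i$. In round $t=1,\dots,T$, let device $i$ observe the stochastic gradient*

$$\nabla f_i(\theta^{(t)})+\sigma_lS_i^{(t)}/\sqrt d,$$

*where $\theta^{(t)}$ is the server's model and the $S_i^{(t)}$ are independent standard Gaussian vectors. Each round has $M$ channel uses subject to (2). Devices may store anything, and the server may broadcast anything. If $n^{(t)}$ is the error in the server's estimate of the average stochastic gradient, then*

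$$\frac1T\sum_{t=1}^T\mathbb E\|n^{(t)}\|^2\ge e^{-C\ell^{13/14}}\,\frac{\sigma_l^2D_0}{R}.\tag{8}$$

*The accumulated errors $\sum_{s\le t}n^{(s)}$ satisfy the same bound with an extra factor $1/4$.*

*Proof:* The model $\theta^{(t)}$ is determined by past channel outputs and the server's randomness, and the losses are fixed. After subtracting the true gradients, the run is therefore a code of dimension $Td$ with $TM$ channel uses. Theorem 4.1 gives (8). The last claim holds because $n^{(t)}$ is the difference of two consecutive accumulated errors. ∎

**Corollary 4.2 (Heterogeneous Quadratics).** *Let $f_i(\theta)=\|\theta-S_i\|^2/2$ and $f=R^{-1}\sum_if_i$. Over all training protocols with $M$ channel uses in total, subject to (2), the least value of $\mathbb E\|\nabla f(\hat\theta)\|^2$ is $dD_0/R$, up to the factors in (7).*

*Proof:* We have $\nabla f(\hat\theta)=\hat\theta-S/R$. ∎

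## V. Examples and Discussions

For $P=R$, Theorem 4.1 gives $D^*=R^{-\beta+o(1)}$. The table compares $\beta$ with the exponent $2\rho$ of the no-feedback lower bound $(1+RP)^{-\rho}$ of [5], [6].

| $\rho$ | 0.25 | 0.5 | 0.6 | 0.99 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| $2\rho$ | 0.5 | 1 | 1.2 | 1.98 | 2 | 3 | 4 |
| $\beta$ | 0 | 0.5 | 0.6 | 0.99 | 2 | 2 | 3 |

**The exponent jumps at $M=d$.** With matched bandwidth, superposition reduces the error by a factor $R$. Under any fixed compression, such as the ratio $0.6$ used in [4], no polynomial gain in $R$ remains. Below $\rho=1/2$, adding devices increases the optimal normalized error until it is no longer polynomially small.

**Moderate expansion does not help.** For $P\ge1$, extra bandwidth beyond $M=d$ gives no polynomial improvement until $(RP)^{\rho-1}$ exceeds $R$.

**Memory and the downlink do not change the exponents.** Error accumulation can keep compression errors from building up over time. By Corollary 4.1, however, it cannot bring even the accumulated error polynomially below the best error of a single round.

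The theorem determines exponents rather than constants, and its gap is too large for numerical prediction in small systems. The constant in the converse also diverges as $\rho$ increases to $1$.

## VI. Conclusions

We have determined the optimal AirFL aggregation error for independent Gaussian updates, up to a dimension-free subpolynomial factor, over all interactive codes and at every bandwidth ratio. It remains open whether the gap can be reduced to a constant, and how the answer changes under fading or for sparse update distributions.

## Appendix A: Proof of the Upper Bound

In both appendices, constants may depend on $\rho$ only. In this appendix, $\lesssim$ hides a factor $\ell^{O(1)}$.

**Lemma A.1 (Packing).** *Let $m\ge r\ge1$, $0<\Delta\le Q$ and $w_1,\dots,w_r>0$ satisfy*

$$\Delta^m>4^m\bigl(1+\log_2(Q/\Delta)\bigr)\,Q^{m-r}\prod_jw_j.$$

*Then there is $H\in[-1,1]^{r\times m}$ such that every nonzero $v\in\Delta\mathbb Z^m$ with $\|v\|_\infty\le Q$ has $|(Hv)_j|>w_j$ for some $j$.*

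*Proof:* Draw the entries of $H$ independently and uniformly. A given $v$ fails with probability at most $\prod_j(w_j/\|v\|_\infty)$. At most $4^m2^{km}$ vectors have $2^k\Delta\le\|v\|_\infty<2^{k+1}\Delta$. Each such shell therefore contributes at most $4^m\Delta^{-m}Q^{m-r}\prod_jw_j$, and the union bound is below one. ∎

**Reductions.** The zero estimate has $D=1$. For $P<1$, the term $R^{-\gamma}P^{-\rho}$ can be dropped from (6). It thus suffices to attain $1/(RP)$ when $\rho\ge1$, and $R^{-\gamma}P^{-\rho}$ when $P\ge1$.

The uncoded scheme is applied entry by entry. For the hybrid schemes, split the problem into $k=\max\{1,\lfloor\min(d,M)/\ell\rfloor\}$ parts. Each part has $\lceil d/k\rceil$ entries, padded with zeros if needed, and $\lfloor M/k\rfloor$ channel uses. Its bandwidth ratio lies between $\rho\max\{1/3,1-2/\ell\}$ and $\rho$. Since $\gamma$ is Lipschitz, the target changes by a constant factor. We may therefore assume $d,M=O(\ell)$.

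Let $\mathcal T$ be the event that all entries of

$$S_1,\dots,S_R,\quad Z,\quad S/\sqrt R,\quad q/\sqrt R,\quad e/(\Delta\sqrt R)$$

have magnitude at most $u=c\sqrt\ell$. These entries are centered and sub-Gaussian with an absolute constant, since rounding is symmetric and $|q_i|\le2|S_i|$ entrywise. Hence $\Pr(\mathcal T^c)\le e^{-c'\ell}$, where $c'$ can be made as large as desired by increasing $c$. After truncating the entries of $\hat S$ to $[-u\sqrt R,u\sqrt R]$, the contribution of $\mathcal T^c$ to $D$ is below the target, by Cauchy–Schwarz.

On $\mathcal T$, each scheme will transmit entries of size $\lesssim\sqrt P$. Running it with $P/\ell^{O(1)}$ in place of $P$ then makes clipping inactive on $\mathcal T$, at a polylogarithmic cost in $D$. It remains to analyze the unclipped schemes on $\mathcal T$.

The uncoded scheme gives $D\lesssim1/(RP)$. If a step chosen below exceeds $1$, the zero estimate or the uncoded scheme already meets the target. We thus assume $\Delta\le1$.

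**Case $\rho<1$.** Apply Lemma A.1 with $m=\max\{M,d-M\}$, $r=M$ and $Q=2u\sqrt R$. Take $w_j=4u/(\Delta\sqrt P)$ on the $d-m$ channel uses that carry $S_i''$, and $w_j=2u/\sqrt P$ on the others. The hypothesis holds if

$$\Delta^d\ge\ell^{O(d)}R^{(m-M)/2}P^{-M/2},$$

so we may take $\Delta^2=\ell^{O(1)}R^{-\gamma}P^{-\rho}$. Since $\Delta^2\ge1/P$, the entries of (4) are $\lesssim\sqrt P$.

By the lemma, $q'$ is the only lattice point consistent with $Y$ and $\mathcal T$. Every entry of $S$ is then recovered to within $u\Delta\sqrt R$, so $D\lesssim\Delta^2$.

**Case $1<\rho\le2$.** Apply the lemma with $m=d$, $r=M-d$, $Q=2u\sqrt R$ and $w_j=2u/\sqrt P$. Then $q$ is decodable for $\Delta^2=\ell^{O(1)}R^{2-\rho}P^{1-\rho}$. Each entry of $e$ is known to within $u\Delta/\sqrt P$. Hence $D\lesssim\Delta^2/(RP)\lesssim R^{1-\rho}P^{-\rho}$.

**Case $\rho>2$.** Let $r=M-2d$, and draw $H$ uniformly from $[0,1]^{r\times d}$. The server knows both $q$ and $Hq/\Delta$ modulo $1$ to within $u/\sqrt P$ per entry.

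There are at most $(6u/(\Delta\sqrt P))^d$ nonzero differences between candidates for $q$. Each is consistent with the modulo observations with probability at most $(4u/\sqrt P)^r$. For $\Delta^2=\ell^{O(1)}P^{1-\rho}$, some $H$ excludes all of them. Then $D\lesssim\Delta^2/(RP)\lesssim P^{-\rho}/R$. ∎

## Appendix B: Proof of the Lower Bound

### Preliminaries

The vectors $G,G'\sim\mathcal N(0,I)$ and $Z_\Gamma\sim\mathcal N(0,\Gamma)$ are auxiliary noises, independent of everything else. We write $h$ for differential entropy minus that of a standard Gaussian vector of the same dimension. Thus

$$I(V;V+Z_\Gamma)=h(V+Z_\Gamma)-\tfrac12\ln\det\Gamma.$$

Mean squared errors are summed over entries. We use four standard facts about vectors $V\in\mathbb R^p$ with finite second moment.

**(F1)** Replacing $\Gamma$ by $t\Gamma$, with $t\ge1$, lowers $I(V;V+Z_\Gamma)$ by an amount between $0$ and $\frac p2\ln t$. Also, $I(V;V+G)\le I(V;W)+\frac12\operatorname{mmse}(V|W)$.

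**(F2)** (I-MMSE [18].) For $O_s=\sqrt sV+G$, we have $2I(V;O_s)=\int_0^s\operatorname{mmse}(V|O_u)\,du$. Subtracting the same identity conditioned on $W$ gives

$$\int_0^s\mathbb E\bigl\|\mathbb E[V|O_u,W]-\mathbb E[V|O_u]\bigr\|^2du=2I(W;O_s)\le2I(W;V).$$

**(F3)** (De Bruijn's identity and monotonicity of Fisher information, see [19].) Let $F=\operatorname{Cov}(\mathbb E[G|V+\sqrt tG])$ with $0<t\le1$. For $\Pi\succeq0$,

$$h(V+Z_{I+\Pi})-h(V+G)\le\operatorname{tr}(F\Pi)/(2t).$$

**(F4)** If $\xi\in\mathbb R^b$ has relative entropy $\kappa$ with respect to $\mathcal N(0,I)$, then $h(\xi)=\frac12(\mathbb E\|\xi\|^2-b)-\kappa$. By Talagrand's transport inequality [20], $|(\mathbb E\|\xi\|^2)^{1/2}-\sqrt b|\le\sqrt{2\kappa}$.

The *total correlation* of a family is the relative entropy of its joint law with respect to the product of its marginals. The information that $V$ carries at scale $\tau$ is

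$$\delta_V(\tau)=I(V;V+\sqrt\tau G)-I(V;V+\sqrt{2\tau}G).$$

Parts (a) and (b) of the next lemma adapt submodularity for the entropy of sums [21] and Stam's inequality [19] to weak dependence.

**Lemma B.1 (Weakly Dependent Sums).** *Let $V_1,\dots,V_m\in\mathbb R^p$ have total correlation at most $\kappa$, and let $V=\sum_jV_j$.*

*(a) For $\Gamma'\succeq\Gamma\succ0$,*

$$h(V+Z_{\Gamma'})-h(V+Z_\Gamma)\le h(V_1+Z_{\Gamma'})-h(V_1+Z_\Gamma)+\kappa.$$

*In particular, $\delta_{V_1}(\tau)\le\delta_V(\tau)+\kappa$.*

*(b) $\frac1m\sum_j\delta_{V_j}(\tau/m)\le3\delta_V(\tau)+7\kappa$.*

*(c) If $\sum_j\mathbb E\|V_j\|^2\le p\tau$, then $I(V;V+\sqrt\tau G)\le\max\{p,\kappa\}$.*

*Proof:* (a) The left side is $I(N;V+Z_\Gamma+N)$ for an independent $N\sim\mathcal N(0,\Gamma'-\Gamma)$. Revealing $V-V_1$ can only increase this. Removing that conditioning from the two resulting entropies costs at most $I(V_1;V-V_1)\le\kappa$.

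(b) Let $W_j=\sqrt{mu}\,V_j+G_j$ with independent noises, and let $W=(W_j)_j$. Define

$$\xi_j=V_j-\mathbb E[V_j|W_j],\qquad\xi_j'=V_j-\mathbb E[V_j|W_j,V_{<j}],\qquad\xi_j''=V_j-\mathbb E[V_j|W].$$

Put $a_1=\sum_j\mathbb E\|\xi_j-\xi_j'\|^2$ and $a_2=\sum_j\mathbb E\|\xi_j-\xi_j''\|^2$. By (F2),

$$m\int a_1\,du\le2\sum_jI(V_{<j};V_j)\le2\kappa.$$

Likewise, $m\int_0^u a_2$ equals twice the total correlation of the $W_j$, so it is at most $2\kappa$.

The $\xi_j'$ are orthogonal. Moreover, $\mathbb E\|\sum_j\xi_j''\|^2\le\operatorname{mmse}(V|\sqrt uV+G)$, because $m^{-1/2}\sum_jW_j$ is an observation of this form. Hence

$$\sum_j\mathbb E\|\xi_j\|^2=a_1+\mathbb E\Bigl\|\sum_j\xi_j'\Bigr\|^2\le3\operatorname{mmse}(V|\sqrt uV+G)+4ma_1+3ma_2.$$

Integrate over $u\in[1/(2\tau),1/\tau]$ and divide by two.

(c) With $O_u=\sqrt uV+G$,

$$\operatorname{mmse}(V|O_u)=\sum_j\mathbb E\bigl\langle V_j,\ \mathbb E[V|O_u,V_j]-\mathbb E[V|O_u]\bigr\rangle.$$

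Integrate over $[0,1/\tau]$ and apply Cauchy–Schwarz and (F2). With $I=I(V;O_{1/\tau})$, this gives

$$4I^2\le2p\sum_jI(V_j;O_{1/\tau})\le2p(I+\kappa),$$

which implies the claim. ∎

### Step 0: Reductions

Set

$$p=d+M,\qquad\alpha=\ell^{-1/7},\qquad L=\lceil\alpha\ell\rceil,\qquad K=e^{\sqrt\alpha\,\ell}=e^{\ell^{13/14}}.$$

From now on, $\gtrsim$ hides a factor $K^{-O(1)}$. Fix a code with error $D$. By conditioning on its randomness, we may assume that it is deterministic.

If the server is given all but $n$ of the updates, it can simulate the corresponding devices. Thus $D^*(R)\ge(n/R)D^*(n)$, where the argument is the number of devices. Feedback does not increase single-user capacity, so the case $n=1$ gives

$$D\ge(1+P)^{-\rho}/R.\tag{9}$$

We will prove the following four bounds:

$$D\gtrsim(1+RP)^{-\rho},\tag{10a}$$

$$D\gtrsim\min\{1,\ R^{1-\rho}(1+RP)^{-\rho}\}\quad\text{if }\rho<1,\tag{10b}$$

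$$D\gtrsim P^{-\rho}\quad\text{if }\rho<1\text{ and }P\ge1,\tag{10c}$$

$$D\gtrsim\min\{(1+RP)^{-1},\ R(1+RP)^{-\rho}\}.\tag{10d}$$

They imply the theorem as follows.

- For $P\ge1$, use (10b) and (10c) when $\rho<1$, (10d) when $1\le\rho\le2$, and (9) when $\rho\ge2$.
- For $P<1$ and $\rho<1$, use monotonicity in $P$ and (10c) at $P=1$.
- For $P<1$ and $\rho\ge1$, apply (10a) to $n=\min\{R,\lceil1/P\rceil\}$ devices. This gives $D\gtrsim n/R\ge D_0$.

If $R<2^{5L}$, or if $\ell$ is bounded, (9) already implies (10a)–(10d). We therefore assume that $R\ge2^{5L}$ and that $\ell$ is large.

For a set $C$ of devices, $\mathbf S_C$ denotes the tuple $(S_i)_{i\in C}$, while $S_C$ and $X_C$ denote sums over $C$.

### Step 1: Freezing the Feedback

Choose a power of two $n$ with $4^L\le R/n<2\cdot4^L$, and take $\lfloor R/(2n)\rfloor$ disjoint sets of $n$ devices. Split the channel noise into independent parts, giving each set $A$ a part $Z_A\sim\mathcal N(0,(n/R)I)$. The remaining part has variance at least $1/2$.

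Since $\mathbb E\|Y\|^2\le M(1+R^2P)$, the information in $Y$ about all updates and all the $Z_A$ is at most $\frac M2\ln(2(1+R^2P))$. The pairs $(\mathbf S_A,Z_A)$ are independent, so one of the sets satisfies

$$I(\mathbf S_A,Z_A;Y)=O(p\ell4^{-L}).$$

Let $Y_A=X_A+Z_A$. Given the sequences $Y_A$ and $Y-Y_A$, the likelihood factors into a function of $\mathbf S_A$ and a function of $\mathbf S_{A^c}$. These two tuples are thus conditionally independent, and

$$\operatorname{mmse}(S_A|Y,Y_A)\le\operatorname{mmse}(S|Y,Y_A)\le RdD.$$

By Markov's inequality, there is an output $y$ such that, conditionally on $Y=y$:

- the law of $(\mathbf S_A,Z_A)$ has relative entropy $O(p\ell4^{-L})$ with respect to its prior;
- $\operatorname{mmse}(S_A|Y_A)\le3RdD$.

Fix this $y$. Each $X_i$ is now a fixed function of $S_i$ with $\|X_i\|^2\le MP$. Define

$$V_i=\bigl(S_i/\sqrt{RD},\ X_i\bigr)\in\mathbb R^p,\qquad V_C=\sum_{i\in C}V_i.$$

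Under the conditional law, (F4) gives $\mathbb E\|Z_A\|^2=O(p)$, and so $\operatorname{mmse}(V_A|Y_A)=O(p)$. By (F1),

$$h(V_A+G)\le h(Y_A)-h(Z_A|\mathbf S_A)+O(p).$$

Also by (F1), $h(Y_A)\le h(Y_A+G)\le h(X_A+G)+O(p)$. By (F4), $h(Z_A|\mathbf S_A)\ge-\frac M2\ln(R/n)-O(p)$. Therefore

$$h(V_A+G)-h(X_A+G)\le O(pL).\tag{11}$$

### Step 2: Choosing a Law and an Ellipsoid

Keep the encoders frozen, and let $\nu$ range over laws of $\mathbf S_A$ with finite relative entropy $\kappa(\nu)$ with respect to the standard Gaussian law. For $\Gamma\succeq I_p$, define

$$\Phi(\nu,\Gamma)=h_\nu(V_A+Z_\Gamma)-h_\nu(X_A+G)-\frac\alpha2\ln\det\Gamma+2^L\kappa(\nu).\tag{12}$$

Step 1 shows that $\inf\Phi\le O(pL)$. The power constraint gives

$$\Phi\ge\frac{1-\alpha}2\ln\det\Gamma-p\ell+2^L\kappa(\nu).$$

Fix a pair $(\nu,\Gamma)$ within $2^{-L}p$ of the infimum. All expectations below are under $\nu$. We obtain $\ln\det\Gamma=O(p\ell)$, and hence

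$$\kappa(\nu)\le\varepsilon p,\qquad h(V_A+Z_\Gamma)-h(X_A+G)\le O(pL),\tag{13}$$

for some $\varepsilon$ with $2^{-L}\le\varepsilon=O(\ell2^{-L})$. Note that $\varepsilon$ is smaller than any fixed power of $\alpha$ when $\ell$ is large.

For disjoint sets of devices, the sum of their relative entropies plus their total correlation is at most $\kappa(\nu)$. Thus Lemma B.1 applies with $\kappa=\varepsilon p$.

Write $\Gamma$ in blocks $\Gamma_S,\Gamma_{SX},\Gamma_X$, and let $\lambda_1,\dots,\lambda_M\ge1$ be the eigenvalues of $\Gamma_X$. Set

$$J=\Gamma_{SX}\Gamma_X^{-1},\qquad\Theta=\Gamma_S-J\Gamma_XJ^\top=(I,-J)\,\Gamma\,(I,-J)^\top\succeq I+JJ^\top.$$

Let $\phi(C)$ be the entropy of the first $d$ entries of $V_C+Z_\Gamma$ given the last $M$ entries. The entropy difference in (13) equals

$$\phi(A)+\bigl[h(X_A+Z_{\Gamma_X})-h(X_A+G)\bigr].$$

The bracket is nonnegative, and $\phi(A)\ge\frac12\ln\det\Theta\ge0$. Conditioning on the other devices shows that $\phi(\{i\})\le\phi(A)+\varepsilon p$. Consequently,

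$$\ln\det\Theta,\quad\phi(\{i\}),\quad h(X_A+Z_{\Gamma_X})-h(X_A+G)\quad\text{are all }O(pL).\tag{14}$$

Lemma B.1(c) shows that the dependence gives no coherent gain in entropy:

$$h(X_A+G)\le h(X_A+\sqrt{1+RP}\,G)\le\frac M2\ln(1+RP)+O(p).\tag{15}$$

By Lemma B.1(a), the last difference in (14) does not increase when $\sqrt{RP}\,G'$ is added to $X_A$. Its first term is then at least $\frac12\ln\det(\Gamma_X+RP\,I)$. Together with (15), this yields

$$\sum_j\ln\frac{\lambda_j+RP}{1+RP}=O(pL).\tag{16}$$

### Step 3: A Scale with Almost No Information

Put $\tilde V_C=\Gamma^{-1/2}V_C$, and write

$$I_C(\tau)=I(\tilde V_C;\tilde V_C+\sqrt\tau G),\qquad\delta_C(\tau)=I_C(\tau)-I_C(2\tau).$$

**Lemma B.2 (Discrete Scale).** *There are a set $B\subset A$, whose size is a power of two and at least $n4^{-L}$, and a scale $\tau_0\in[\frac12L^{-1/2},L^{-1/2}]$, such that $\delta_B(\tau_0)=O(\alpha p)$.*

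*Proof:* The argument has three parts.

*(i) Two disjoint sets give nearly the same estimate of the noise.* Split $A$ into $2^L$ equal parts. One part $C_0$ has relative entropy at most $\kappa_0=2^{-L}\varepsilon p$. Halve $C_0$ repeatedly to form a binary tree of depth $L$. For a node $C$ and $t\in[1/2,1]$, define

$$g_C=\mathbb E[G\mid\tilde V_C+\sqrt tG],\qquad g_C^+=\mathbb E[G\mid\tilde V_C+\sqrt tG,\ \mathbf S_{C_0\setminus C}].$$

There are fewer than $2^{L+1}$ nodes, and each satisfies $I(\tilde V_C;\mathbf S_{C_0\setminus C})\le\kappa_0$. By (F2), we can fix $t$ such that

$$\sum_C\mathbb E\|g_C-g_C^+\|^2=O(\varepsilon p).$$

Along any path from the root, the $g_C^+$ form a martingale whose squared increments sum to at most $p$ in expectation. Follow at each node the child with the larger increment. At some node, both children $B,B'$ must have increment at most $p/L$. Hence $\mathbb E\|g_B-g_{B'}\|^2=O(p/L)$.

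Draw $W$ from the conditional law of $\mathbf S_{B'}$ given $\mathbf S_B$, independently of everything else given $\mathbf S_B$. Then $(\mathbf S_B,W)$ has the law of $(\mathbf S_B,\mathbf S_{B'})$, and

$$I(W;\mathbf S_A)=I(\mathbf S_{B'};\mathbf S_B)\le\kappa_0.$$

Let $g=\mathbb E[G\mid\tilde V_B+\sqrt tG,\ W]$. We have $\mathbb E\|g-g_B\|^2\le\mathbb E\|g_B^+-g_B\|^2$. When $g_{B'}$ is evaluated with $W$ in place of $\mathbf S_{B'}$, it is a function of $(W,G)$ alone. Therefore

$$\mathbb E\bigl\|g-\mathbb E[g|W,G]\bigr\|^2=O(p/L).\tag{17}$$

*(ii) This estimate is correlated with the noise in almost every direction.* Let

$$F_w=\mathbb E[gg^\top|W=w]=\mathbb E[gG^\top|W=w].$$

Let $\Pi_w$ project onto the eigenvectors of $F_w$ with eigenvalue at most $\alpha/4$, and let $r_w$ be its rank. Let $\nu_w$ be the conditional law of $\mathbf S_A$, and put $\Gamma_w=\Gamma^{1/2}(I+\Pi_w)\Gamma^{1/2}$. We compare $\mathbb E\,\Phi(\nu_W,\Gamma_W)$ with $\Phi(\nu,\Gamma)$, term by term.

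- Conditioning does not increase the first term of (12). By Lemma B.1(a) and (F3), replacing $\Gamma$ by $\Gamma_w$ increases it by at most $\alpha r_w/4+\kappa(\nu_w)$. Here $\mathbb E\kappa(\nu_W)\le2\varepsilon p$.
- The second term increases by $I(W;X_A+G)\le\kappa_0$.
- The third term decreases by $\frac{\alpha\ln2}2\,\mathbb Er_W$.
- The last term increases by $2^LI(W;\mathbf S_A)\le\varepsilon p$.

Since $\frac12\ln2>\frac14$, near-minimality of $(\nu,\Gamma)$ forces $\mathbb Er_W=O(\varepsilon p/\alpha)$.

*(iii) A smaller noise can be recovered almost completely.* Write $G=\sqrt s\,\zeta+\sqrt{1-s}\,\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussian vectors and $s\in[L^{-1/2},2L^{-1/2}]$.

Given $W$, the function $\mathbb E[g|W,G]$ of $G$ has mean zero, second moment at most $p$, and linear Hermite component $F_WG$. Conditioning on $\zeta$ multiplies its component of degree $j$ by $s^{j/2}$. Thus

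$$\mathbb E\bigl\|\mathbb E[g|W,\zeta]-\sqrt s\,F_W\zeta\bigr\|^2\le s^2p.$$

The vector $\mathbb E[g|W,\tilde V_B,\zeta]$ is a function of $(W,\tilde V_B+\sqrt{ts}\,\zeta)$. By (17), it differs from $\mathbb E[g|W,\zeta]$ by $O(p/L)$ in mean square. Hence

$$\operatorname{mmse}(F_W\zeta\mid W,\tilde V_B+\sqrt{ts}\,\zeta)=O\Bigl(\frac p{Ls}+sp\Bigr)=O(p/\sqrt L).$$

Inverting $F_W$ outside the range of $\Pi_W$, and using $\sqrt L\ge\alpha^{-3}$, we get

$$\operatorname{mmse}(\zeta\mid W,\tilde V_B+\sqrt{ts}\,\zeta)\le\mathbb Er_W+O\Bigl(\frac p{\alpha^2\sqrt L}\Bigr)=O(\alpha p).$$

Set $\tau_0=tL^{-1/2}$. By (F2), the version of $\delta_B(\tau_0)$ conditioned on $W$ is the integral of this error against $ds/(2s)$. Removing the conditioning costs at most $\kappa_0$. ∎

### Step 4: Passing to Single Devices

Halve $B$ repeatedly, down to single devices. Let $\bar I_k$ and $\bar\delta_k$ be the averages of $I_C$ and $\delta_C$ over the resulting partition into $k$ sets. Lemma B.1(b), followed by Lemma B.1(a), gives

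$$\bar\delta_k(\tau_0/m)=O(\alpha p)\qquad\text{for all powers of two }m\le k\le|B|.\tag{18}$$

Write $I_\star=\bar I_{|B|}(\tau_0/|B|)$. Summing (18) over $m$ and using (F1), we obtain $I_\star\le\bar I_{|B|}(1)+O(pL)$.

The power constraint and concavity of $\ln\det$ give

$$2h(X_i+Z_{\Gamma_X})\le\ln\det(\Gamma_X+PI)+M.$$

Combining this with the bound on $\phi(\{i\})$ in (14), and with $\det\Gamma\ge\det\Gamma_X$, yields

$$2I_\star\le\sum_j\ln(1+P/\lambda_j)+O(pL).\tag{19}$$

In the other direction, the observation defining $I_\star$ contains $S_i$ plus Gaussian noise of covariance

$$RD\tau_0\Gamma_S/|B|\preceq2^{O(L)}D\,\Gamma_S.$$

By (F4), every orthogonal projection of $S_i$ has entropy at least $-O(p)$. Hence, for every subspace $\mathcal E\subset\mathbb R^d$,

$$\dim(\mathcal E)\ln(1/D)\le\ln\det(\Gamma_S|_{\mathcal E})+2I_\star+O(pL),\tag{20}$$

where $\Gamma_S|_{\mathcal E}$ is the restriction of the quadratic form to $\mathcal E$. We will use the fact that restricting a form $\succeq I$ cannot increase its determinant.

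### Step 5: Proof of (10c)

Let $a$ be the number of eigenvalues $\lambda_j>P$, and let $\Gamma_X^-$ be $\Gamma_X$ with these eigenvalues set to zero. Choose $\mathcal E$ of dimension $d-a$, orthogonal to the images under $J$ of their eigenvectors.

On $\mathcal E$, the form $\Gamma_S$ agrees with $\Theta+J\Gamma_X^-J^\top\succeq I$. Since $J^\top\Theta^{-1}J\preceq I$,

$$\det(\Gamma_S|_{\mathcal E})\le\det\Theta\prod_{\lambda_j\le P}(1+\lambda_j).$$

For $1\le\lambda\le P$ we have $(1+\lambda)(1+P/\lambda)\le4P$, and for $\lambda>P$ we have $1+P/\lambda\le2$. Combining (14), (19) and (20) gives

$$(d-a)\ln(1/D)\le(M-a)\ln P+O(pL).$$

When $M<d$, we have $d-a\ge(1-\rho)d$ and $(M-a)/(d-a)\le\rho$. This proves (10c).

### Step 6: Proof of (10a), (10b) and (10d)

Suppose that $D\,\Gamma_S\preceq K^{-1}I$ on a subspace of dimension $b$, with orthogonal projection $\Pi$. We show that each doubling of the number of devices adds about $\frac b2\ln2$ to the information.

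Let $C$ belong to the partition of $B$ into $k<|B|$ sets, let $C_1,C_2$ be its halves, and put $\tau=\tau_0/k$. Conditioning on $\mathbf S_{C_2}$ gives

$$I_C(\tau)-I_{C_1}(\tau)\ge I(\mathbf S_{C_2};V_C+Z_{\tau\Gamma})-\varepsilon p.$$

This observation contains $\Pi S_C+N$, where $N$ is Gaussian noise in the subspace with covariance at most $|C|\,2^{O(L)}K^{-1}I\preceq\alpha|C|I$. By (F4),

$$I(\mathbf S_{C_2};\Pi S_C+N)\ge h(\Pi S_C)-h(\Pi S_{C_1}+N)\ge\frac b2\ln2-O(\alpha p).$$

Average over $C$ and over its two halves, and apply (18). We obtain

$$\bar I_k(\tau_0/k)\ge\bar I_{2k}\bigl(\tau_0/(2k)\bigr)+\frac b2\ln2-O(\alpha p).$$

Since $\ln|B|=\ln R-O(L)$, summing over $k$ and using (F1) gives

$$2I_B(1)\ge2I_\star+b\ln R-O(pL).$$

On the other hand, (13) and (15) imply

$$\ln\det\Gamma+2I_B(1)=2h(V_B+Z_\Gamma)\le2h(V_A+Z_\Gamma)+2\varepsilon p\le M\ln(1+RP)+O(pL).$$

Now use (20) with $\mathcal E=\mathbb R^d$, together with $\det\Gamma_S\le\det\Gamma$. This yields

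$$d\ln(1/D)+b\ln R\le M\ln(1+RP)+O(pL).\tag{21}$$

Taking $b=0$ proves (10a).

Call an eigenvector of $\Theta$ *large* if its eigenvalue exceeds $K$, and an eigenvector of $\Gamma_X$ *large* if its eigenvalue exceeds $K(1+RP)$. By (14) and (16), the number of large eigenvectors in orthonormal eigenbases is $O(pL/\ln K)=O(\sqrt\alpha\,p)$.

For (10b), take the subspace orthogonal to the range of $J$ and to the large eigenvectors of $\Theta$. It has dimension $b\ge d-M-O(\sqrt\alpha\,p)$, and $\Gamma_S\preceq KI$ on it. Either $D>K^{-2}$, or (21) applies and gives $D\gtrsim R^{1-\rho}(1+RP)^{-\rho}$.

For (10d), take the subspace orthogonal to the large eigenvectors of $\Theta$ and to the images under $J$ of the large eigenvectors of $\Gamma_X$. It has dimension $b\ge d-O(\sqrt\alpha\,p)$. A unit vector $v$ in it satisfies $\|J^\top v\|^2\le v^\top\Theta v\le K$, and therefore

$$v^\top\Gamma_Sv\le2K^2(1+RP).$$

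Either $D>1/(2K^3(1+RP))$, or (21) applies and gives $D\gtrsim R(1+RP)^{-\rho}$.

This establishes (10a)–(10d) and completes the proof of Theorem 4.1. ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[3] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[4] H. Wen, H. Xing, and O. Simeone, "Convergence analysis of over-the-air FL with compression and power control via clipping," arXiv:2305.11135, 2023.

[5] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[6] B. Nazer and M. Gastpar, "The case for structured random codes in network capacity theorems," arXiv:0802.0342, 2008.

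[7] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, 2013.

[8] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[9] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[10] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[11] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[12] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, 2020.

[13] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, 2002.

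[14] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, 2009.

[15] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, 2014.

[16] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[17] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[19] O. Rioul, "Information theoretic proofs of entropy power inequalities," *IEEE Trans. Inf. Theory*, 2011.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[21] M. Madiman, "On the entropy of sums," *IEEE Inf. Theory Workshop*, 2008.
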